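# Linear-time universality of recurrent networks fails for almost every smooth sigmoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks built on the linear-bounded sigmoid simulate Turing machines in linear time. We show that this fails almost surely when that sigmoid, or any Lipschitz saturated one, receives a fixed and arbitrarily small random $C^r$ perturbation. Every finite network whose output bits are read with a fixed margin then needs $\Omega(n\log n)$ steps to reverse a word of length $n$, even with real weights and exact arithmetic. For networks that must tolerate small time-varying perturbations away from one smooth operating point, we show that the best time achievable with $N$ units is $n^{1+\Theta(1/N)}$.

## 1. Introduction

Siegelmann and Sontag [11] proved that finite recurrent networks can simulate Turing machines in linear time. Their activation function is the linear-bounded sigmoid $\sigma$, which is the identity on $[0,1]$ and is constant on either side. Koiran [5] obtained universality for every function in a large class $\mathcal U$, and Kilian and Siegelmann [4] obtained it for the standard sigmoid. Both simulations are exponentially slower. Koiran noted that binary stacks did not fit his method, and asked whether a polynomial slowdown is possible. Behind this question is a more basic one: does the linear part of $\sigma$ only simplify the proof, or does it make networks faster?

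We show that it makes them faster. Add to $\sigma$ a small random smooth function, chosen once and for all. With probability one, no network using the resulting sigmoid can reverse its input in linear time, or implement a binary stack with bounded delay. The designer may know the sigmoid exactly and may use arbitrary real weights. We assume that output bits are separated by a fixed margin. The same holds for perturbations of any bounded Lipschitz function, such as $\tanh$.

The idea of the proof is that a bit stored in the remote digits of a unit must be amplified through every scale before it can be output. At each scale, the perturbation masks the digits of any argument that is far from all previous arguments. To get around the mask, the network must evaluate its sigmoid at points that are close together at that scale but distinguishable at the next. One evaluation can serve in this way at a bounded number of scales, and there are about $\log n$ scales.

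The main difficulty is that the perturbation is not noise. A network can measure it, cancel it later, compensate for it while reading its input, or carry information about it in its weights. A counting argument in Section 3 deals with all these strategies at once.

The lower bound cannot be raised to $n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. A hierarchy of $k$ memories, each refreshed from the next like the caches of a computer, gives time $O(T^{1+1/k})$ for every function in $\mathcal U$. This also answers Koiran's question. The construction tolerates small time-varying perturbations away from one operating point, and for such networks we prove that its exponent has the right order as a function of the size.

Earlier limitations are of a different kind. Maass and Orponen [7] showed that noise reduces analog networks to finite automata. Moore [8] proved real-time lower bounds for piecewise polynomial systems, a class that includes $\sigma$-networks. Schmitt [10] proved time lower bounds for computing real-valued functions. We know of no earlier result showing that a smooth member of $\mathcal U$ is slower than $\sigma$ in the noiseless model.

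Several of our tools are borrowed. Summing a cost over logarithmically many scales is in the spirit of the overlap argument of Cook and Aanderaa [1]. Compressing a random oracle comes from Gennaro and Trevisan [2], and counting objects by a randomized guessing procedure from Paturi, Pudlák and Zane [9]. Section 4 uses the Cantor encoding of [11] and the local linearization, gating and reset of [5]. A stack kept at an exponentially shrinking scale appears, for gated units, in [6].

The results are stated in Section 2 and proved in Sections 3 and 4.

## 2. Slow networks

A $\phi$-network with $N$ units evolves according to
$$x_i(t+1)=\phi\Big(\sum_{j=1}^N W_{ij}x_j(t)+\alpha_iE(t)+\alpha_i'V(t)-\theta_i\Big).$$
Its *parameters* are the weights, the thresholds and the initial state. They are arbitrary real numbers. As in [11], a word $w\in\{0,1\}^n$ arrives on the data line $E$ at times $0,\dots,n-1$, while the validation line $V$ carries 1. Both lines carry 0 afterwards.

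There are three output units, called *data*, *validation* and *stop*. Such a unit *reads* 0 if its state is at most $1/3$, and 1 if its state is at least $2/3$. All three must be readable from time $n+1$ until the stop unit first reads 1. That moment is the computation time. The output word consists of the data readings in this period at the times when the validation unit reads 1.

*Reversal* maps $w_1\cdots w_n$ to $w_n\cdots w_1$. Turing machines compute it in linear time, and so do $\sigma$-networks.

**Definition 1.** A function $\phi$ is *saturated* if it vanishes on $(-\infty,0]$ and equals 1 on $[1,\infty)$. It belongs to Koiran's class $\mathcal U$ if, in addition, it is $C^2$ with nonvanishing derivative on some open interval $I$.

**Theorem 1.** *Let $r\ge2$ be an integer and $\varepsilon>0$. There is a random $C^r$ function $\eta$, vanishing outside $[0,1]$ and with $\|\eta\|_{C^r}\le\varepsilon$, that has the following property. For every saturated Lipschitz function $\phi$, almost surely, every $(\phi+\eta)$-network computing reversal has worst-case time $\Omega(n\log n)$.*

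The network is chosen after $\eta$, and the implied constant depends on the network. If $\phi=\sigma$ and $\varepsilon$ is small, then $\phi+\eta$ is a monotone member of $\mathcal U$.

The law of $\eta$ has compact support and does not depend on $\phi$. The conclusion therefore holds for *almost every* $C^r$ perturbation supported in $[0,1]$, in the sense of prevalence [3].

A network *implements a stack with delay $d$* if it behaves as follows. It receives one of the commands push 0, push 1, pop on its input lines every $d$ steps. After a command that leaves the stack nonempty, its data unit reads the top symbol $d$ steps later.

**Theorem 2.**

(a) *In Theorem 1, $\eta$ can be taken $C^\infty$, with the bound $\Omega(n\log n/\log\log n)$.*

(b) *Theorem 1 and (a) hold for all bounded Lipschitz functions $\phi$ if $\eta$ is not required to vanish outside $[0,1]$.*

(c) *In each of these cases, almost surely no $(\phi+\eta)$-network implements a stack with any constant delay.*

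A simulation based on linearizing $\phi$ at a point should not depend on the exact shape of $\phi$ elsewhere. The next definition expresses this.

**Definition 2.** Let $\phi\in\mathcal U$ and $b\in I$. An *$\varepsilon$-drift* is a sequence of $C^2$ functions $\eta_t$ with $\|\eta_t\|_{C^2}\le\varepsilon$, each vanishing outside $[0,1]$ and on some neighborhood of $b$. A network computes a function *tolerantly* in time $T(n)$ if, for some $\varepsilon>0$ and every $\varepsilon$-drift, it computes the function within that time when all units use $\phi+\eta_t$ at step $t$.

**Theorem 3.** *Let $\phi\in\mathcal U$ be Lipschitz and $b\in I$. A $\phi$-network with $N$ units that computes reversal tolerantly needs time $\Omega(n^{1+1/N})$.*

**Theorem 4.** *Let $\phi\in\mathcal U$, $b\in I$ and $k\ge1$. If a multitape Turing machine computes $f$ in time $T(n)\ge n$, then a $\phi$-network with $O(k)$ units computes $f$ tolerantly in time $O(T(n)^{1+1/k})$. The constant in $O(k)$ depends only on the machine.*

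The zero drift is allowed, so Theorem 4 also applies to the ordinary model. For Lipschitz $\phi\in\mathcal U$ and large $N$, Theorems 3 and 4 show that the optimal exponent of tolerant reversal with $N$ units is $1+\Theta(1/N)$.

## 3. The lower bound

In this section we prove Theorems 1 and 2. Logarithms are in base 2.

### 3.1. The perturbation

Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-2/3,2/3]$ and vanishes outside $(-1,1)$. Let $h_1$ be a small power of $1/2$, and set
$$\rho_i=h_i^{\,r+1},\qquad h_{i+1}=\rho_i^{\,4}.$$
Define
$$\eta(x)=\sum_{i\ge1}\ \sum_{c=1}^{1/h_i-1}\xi_{i,c}\,\beta(x/h_i-c),$$
where the $\xi_{i,c}$ are independent and $\xi_{i,c}$ is uniform on $[0,\rho_i)$.

At most two bumps of level $i$ are nonzero at any point, so level $i$ has $C^r$ norm $O(h_i)$. Hence $\|\eta\|_{C^r}\le\varepsilon$ if $h_1$ is small enough. There is a constant $\lambda\ge1$ such that $\psi=\phi+\eta$ is $\lambda$-Lipschitz for all admissible values of the coefficients. Since $\psi$ is saturated, we always clip its arguments to $[0,1]$. This changes no value.

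Fix integers $N,A\ge1$, and consider networks with $N$ units and parameters in $[-A,A]$. Constants may depend on $N,A,\phi,r,\varepsilon$, and $n$ is assumed large. Call a level $i$ *usable* if
$$2^{-n^{1/2}}\le h_{i+1}<h_i\le 2^{-n^{1/4}}.$$
The number $M$ of usable levels is $\Theta(\log n)$. Put
$$a=3NA,\qquad a'=\lambda a+2,\qquad \gamma=\frac1{12N\log(4a'+1)},\qquad T=\lfloor\gamma nM\rfloor .$$

Let $\mathcal B_n$ be the event that one of these networks reverses all words of length $n$ within time $T$. It is a closed condition on $\eta$, because the parameters range over a compact set. We shall prove that
$$\Pr(\mathcal B_n)\le 2^{-n^2/3}. \tag{1}$$
Theorem 1 then follows from the Borel–Cantelli lemma, since there are countably many pairs $(N,A)$.

Changing the parameters by $\delta$ changes the states up to time $T$ by at most $2^{O(T)}\delta$. We may therefore round them to $O(T)$ binary places while moving these states by at most $1/12$. There are $2^{O(T)}$ *rounded networks*, and this set does not depend on $\eta$.

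### 3.2. Choosing a scale

Run a rounded network up to time $T$ on each of $n$ words $\mathbf w=(w^1,\dots,w^n)$ of length $n$. We use many words so that the $O(T)$ bits in the parameters become negligible.

A *gate* $g$ is one evaluation of $\psi$ in one of these runs. It has an argument $u_g\in[0,1]$ and a value $x_g=\psi(u_g)$. There are
$$G=nNT=O(n^2\log n)$$
gates. A gate is *early* if it computes a state of time at most $n$, and *late* otherwise. List all early gates and then all late gates, respecting the order of time in each run.

For every gate $g$, let $D_g$ be the distance from $u_g$ to the arguments of the gates listed before it ($\infty$ for the first gate).

We also introduce two *virtual* gates, with arguments 0 and 1. The *precursors* of a late gate $g$ are the virtual gates and the late gates listed before $g$. Let $\nu_g(\delta)$ be the number of precursors whose argument is within $\delta$ of $u_g$. Let $d_g$ be the distance from $u_g$ to the nearest argument of a precursor.

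Let $K$ be the power of 2 in $[n^3,2n^3)$. A *scale* is a pair $(i,q)$, where $i$ is usable and
$$q=\rho_i^2K^{-2j},\qquad 1\le j\le\lceil n^{1/5}\rceil .$$
For a given scale, write $h=h_i$ and $J=\rho_i/q$. For large $n$ we have $q\ge\rho_i^3$, and
$$4h_{i+1}<q/K,\qquad Kq\le h/6,\qquad K\ge\max(\lambda G,5a),\qquad J\ge2^{n^{1/4}}. \tag{2}$$

Call a gate *critical* if $D_g$ or $d_g$ lies in $(4h_{i+1},4h_i]$. Call it *borderline* if $D_g$ or $d_g$ lies in $(q/K,Kq]$. (For early gates only $D_g$ is considered.) Finally, let
$$\Sigma=\sum_g\log\frac{\nu_g(Kq)}{\nu_g(q/K)},$$
where the sum is over the late gates with $\nu_g(q/K)\ge1$.

**Lemma 1.** *For every $\psi$, every rounded network and every $\mathbf w$, some scale has at most $2G/M$ critical gates, at most $Gn^{-1/6}$ borderline gates, and $\Sigma\le Gn^{-1/6}$.*

**Proof.** Each gate is critical for at most two levels. This gives the choice of $i$.

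For this $i$, the intervals $(q/K,Kq]$ are pairwise disjoint, so each gate is borderline for at most two values of $q$. Since $\nu_g$ is nondecreasing and at most $G+2$, the contributions of one gate to $\Sigma$ add up to at most $\log(G+2)$ over all $q$. Hence, for some $q$, the number of borderline gates plus $\Sigma$ is at most
$$G\,(2+\log(G+2))\,n^{-1/5}\le Gn^{-1/6}.\qquad\square$$

Now fix a rounded network and a scale. Let $H=1/h-1$, and call $1,\dots,H$ the *indices*. For each index $c$ set
$$z_c=\lfloor\xi_{i,c}/q\rfloor,\qquad \beta_c(x)=\beta(x/h-c),\qquad S_c=((c-1)h,(c+1)h).$$
Condition on the remainders $\xi_{i,c}-qz_c$ and on all coefficients of the other levels. Then $z$ is uniform on $\{0,\dots,J-1\}^H$, and
$$\psi=\psi_0+q\sum_cz_c\beta_c$$
for a fixed function $\psi_0$.

Call $(\mathbf w,z)$ *good* if the following two conditions hold.

- Each of the $n$ runs outputs the reversal of its word and stops by time $T$, with the reading thresholds $1/3,2/3$ relaxed to $5/12,7/12$.
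- The scale satisfies the three bounds of Lemma 1.

**Lemma 2.** *There are at most $J^H2^{n^2/2}$ good pairs.*

To prove this, we describe a randomized procedure that knows the network, the scale and $\psi_0$, but not $\mathbf w$ or $z$. We show that it outputs any given good pair with probability at least $J^{-H}2^{-n^2/2}$. These probabilities add up to at most 1, which gives the lemma.

Below, to *guess* means to choose uniformly at random, and $\lfloor x\rfloor_q$ denotes $q\lfloor x/q\rfloor$.

### 3.3. Recovering the words

The procedure first guesses the state of every run at time $n$, rounded down to multiples of $q$. It then goes through the late gates in order and produces estimates $\tilde u_g$ and $\tilde x_g$. The estimate $\tilde u_g$ is obtained by applying the weights to the estimates of the previous time step, and clipping. No knowledge of $\mathbf w$ is needed here, because the input lines carry 0. The estimates of the virtual gates are exact.

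Each index is *untouched*, *open* or *hidden*, and all are untouched at first. To *open* $c$ is to guess a value $\tilde z_c$ in $\{0,\dots,J-1\}$.

At gate $g$, let $c$ be an integer nearest to $\tilde u_g/h$. Let $P_g$ be the set of precursors $g'$ with $|\tilde u_{g'}-\tilde u_g|\le3aq$. There are three moves.

- **Copy.** Guess $g'\in P_g$ and set $\tilde x_g=\tilde x_{g'}$.

- **Hide.** This move is available if $c-1,c,c+1$ are all untouched indices. Open $c-1$ and $c+1$, and let
$$y=\psi_0(\tilde u_g)+q\sum_{c'=c\pm1}\tilde z_{c'}\beta_{c'}(\tilde u_g).$$
Guess $\tilde x_g$ among the multiples of $q$ in $[y-a'q,\ y+(J-1+a')q]$. There are at most $J+2a'$ of them. Declare $c$ hidden, and set $\tilde z_c=(\tilde x_g-y)/q$.

- **Correct.** Open those of $c-1,c,c+1$ that are untouched indices, and let
$$y=\psi_0(\tilde u_g)+q\sum_{c'}\tilde z_{c'}\beta_{c'}(\tilde u_g),$$
where the sum is over the indices among $c-1,c,c+1$. Guess $\tilde x_g$ among the multiples of $q$ within $2a'q$ of $y$. There are at most $4a'+1$ of them.

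If $P_g\ne\emptyset$, the procedure uses Copy with probability $1-1/n$ and Correct with probability $1/n$. If $P_g=\emptyset$, it uses Hide when that move is available, and Correct otherwise.

Two hidden indices are never adjacent, so their intervals $S_c$ are disjoint. The point of Hide is that guessing the value of the gate costs essentially the same as guessing $z_c$, and replaces that guess.

Fix a good pair. Suppose that gate $g$ hides $c$. Let $g^*$ be the first gate in the whole list whose argument lies in $S_c$. Call $c$ *tight* if $|u_{g^*}-u_g|\le q/\lambda$.

An execution is *faithful* if it satisfies the following conditions.

1. The initial guesses are correct, and $\tilde z_c=z_c$ for every open index.
2. Copy is used exactly at the gates with $\nu_g(q/K)\ge1$, and it picks a precursor whose argument is within $q/K$ of $u_g$.
3. Correct returns $\lfloor x_g\rfloor_q$.
4. Hide returns $\lfloor x_{g^*}\rfloor_q$ if $c$ is tight, and $\lfloor x_g\rfloor_q$ otherwise.

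We show by induction that a faithful execution can always be continued faithfully, and that it satisfies
$$|\tilde u_g-u_g|\le aq,\qquad |\tilde x_g-x_g|\le3q,\qquad |\tilde z_c-z_c|\le a'. \tag{3}$$
The first bound follows from the second one at the previous time step, since $a=3NA$. For the other two we examine each move.

*Hide.* By (2) and the first bound, $\beta_c(u_g)=1$. In particular $u_g\in S_c$, so $g^*$ exists. The function $\psi-qz_c\beta_c$ is $\lambda$-Lipschitz and takes the value $y$ at $\tilde u_g$. Hence
$$|x_g-y-qz_c|\le\lambda aq .$$
The prescribed value of $\tilde x_g$ is within $2q$ of $x_g$. It is therefore within $a'q$ of $y+qz_c$. So it is one of the available choices, and $|\tilde z_c-z_c|\le a'$.

*Correct.* At most one hidden index contributes to $y$. Hence
$$|y-x_g|\le a'q+\lambda aq=(2a'-2)q,$$
and $\lfloor x_g\rfloor_q$ is one of the available choices.

*Copy.* Every precursor with argument within $q/K$ of $u_g$ belongs to $P_g$, and
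$$|P_g|\le\nu_g(5aq)\le\nu_g(Kq).$$
A faithful precursor is thus picked with probability at least $\nu_g(q/K)/\nu_g(Kq)$. Following the copies backward leads, in at most $G$ steps, to a virtual gate or to a gate treated by Hide or Correct. Its argument is within $Gq/K\le q/\lambda$ of $u_g$, and its own error is at most $2q$. Hence $|\tilde x_g-x_g|\le3q$.

This proves (3). We also need to know where Correct is used. At such a gate $\nu_g(q/K)=0$, so $d_g>q/K$. There are two cases.

- If $P_g\ne\emptyset$, then $d_g\le5aq$. The gate is borderline, and also critical.
- If $P_g=\emptyset$, then Hide was unavailable. Either $\tilde u_g$ is within $3h/2$ of 0 or 1, or one of $c-1,c,c+1$ was touched by a precursor $g'$, in which case $|\tilde u_{g'}-\tilde u_g|\le3h$. In both situations $d_g\le4h$, and the gate is critical.

Finally, $3q<1/12$. Comparing the estimates of the output units with $1/2$ therefore gives their true readings up to the stop. The procedure now knows $\mathbf w$.

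### 3.4. Recovering the perturbation

The procedure next opens all remaining untouched indices. It then evaluates all gates exactly, in the order of the list, starting from the words it has found.

This evaluation is interrupted only when an argument falls for the first time in the interval $S_c$ of a hidden index. That happens at the gate $g^*$ defined above, where $g$ is the gate that hid $c$. At that moment $u_{g^*}$ is known exactly, and so are $z_{c-1}$ and $z_{c+1}$. There are two ways to determine $z_c$.

- **Solve.** This move is available if $|u_{g^*}-\tilde u_g|\le2aq$. Then $\beta_c(u_{g^*})=1$ by (2). Take the unique integer $z_c$ for which $\lfloor\psi(u_{g^*})\rfloor_q=\tilde x_g$.
- **Try.** Guess $z_c$ among the integers within $a'$ of $\tilde z_c$.

When Solve is available, the procedure uses it with probability $1-1/n$, and uses Try with probability $1/n$. Otherwise it uses Try. At the end it outputs $(\mathbf w,z)$.

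We extend the definition of a faithful execution: it uses Solve for the tight indices, and uses Try with a correct guess for the others. For a tight index, Solve is available by (3), and it returns the true $z_c$ by condition 4. For the other indices, the true value is among the choices of Try by (3). A faithful execution therefore outputs the given good pair.

It remains to count the indices that are not tight. Let $c$ be one of them, hidden by $g$. Start at $g$. As long as the current gate $g'$ has $D_{g'}\le q/K$, move to a gate listed earlier whose argument is at distance $D_{g'}$. This ends at a gate $g_0$ with
$$D_{g_0}>q/K,\qquad |u_{g_0}-u_g|\le Gq/K\le q/\lambda .$$
Thus $u_{g_0}\in S_c$. Also $g_0\ne g^*$, because $c$ is not tight. So $g^*$ is listed before $g_0$, and
$$q/K<D_{g_0}\le|u_{g_0}-u_{g^*}|<2h .$$
Hence $g_0$ is critical. If Solve is available for $c$, the same inequality gives $D_{g_0}\le(3a+1)q\le Kq$, and $g_0$ is borderline as well. Different hidden indices give different gates $g_0$, because their intervals are disjoint.

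### 3.5. Counting

At each point of a faithful execution we have a lower bound on the probability that the next choice is faithful. If the product of these bounds is at least $p$ along every faithful execution, then the execution is faithful with probability at least $p$. This follows by induction on the tree of choices.

The factors are as follows.

- The initial guesses contribute $2^{-O(n^{3/2})}$, since $\log(1/q)\le n^{1/2}$.
- Each index is either opened, with factor $1/J$, or hidden, with factor at least $1/(J+2a')$. At most $G$ indices are hidden. By (2), the product is at least $J^{-H}/2$.
- The choices of precursors in Copy contribute at least $2^{-\Sigma}$.
- At most $2G$ choices between moves have probability $1-1/n$.
- At most $2Gn^{-1/6}$ choices between moves have probability $1/n$, because each borderline gate is charged at most once in each stage.
- There are at most $4G/M$ uses of Correct and Try, because each critical gate is charged at most once in each stage. Apart from the openings counted above, each use contributes at least $1/(4a'+1)$.

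Since $G=O(n^2\log n)$ and $G/M\le\gamma Nn^2$, the product is at least
$$J^{-H}\,2^{-4\gamma Nn^2\log(4a'+1)-o(n^2)}=J^{-H}\,2^{-n^2/3-o(n^2)}\ge J^{-H}2^{-n^2/2}.$$
This proves Lemma 2. $\square$

**Proof of Theorem 1.** Choose $\mathbf w$ uniformly and independently of $\eta$. Fix a rounded network and a scale. Conditionally on $\psi_0$, there are $2^{n^2}J^H$ equally likely pairs $(\mathbf w,z)$. By Lemma 2, the pair is good with probability at most $2^{-n^2/2}$.

If $\mathcal B_n$ holds, then by rounding and Lemma 1 the pair is good for some rounded network and some scale, whatever $\mathbf w$ is. Hence
$$\Pr(\mathcal B_n)\le2^{O(T)}\,M\lceil n^{1/5}\rceil\,2^{-n^2/2}\le2^{-n^2/3},$$
which is (1). $\square$

**Proof of Theorem 2.** (a) Take $\rho_i=h_i^{\,r+i}$ and $h_{i+1}=\rho_i^4$. The series defining $\eta$ then converges in every $C^s$ norm. For the levels with $h_i\ge2^{-n^{1/2}}$, the ratio $\log h_{i+1}/\log h_i=4(r+i)$ is $O(\log n)$. Hence $M=\Omega(\log n/\log\log n)$. The argument above used only that $M\to\infty$ and $M=O(\log n)$.

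(b) Let $c$ range over $\mathbb Z$ in the definition of $\eta$. For given $N$ and $A$, all arguments lie in $[-Y+1,Y-1]$ for some integer $Y$. Make $\phi$ constant on each side of $[-Y,Y]$, and keep only the bumps supported in this interval. No run changes. The proof then applies with $[-Y,Y]$ in place of $[0,1]$.

(c) The proof used only two properties of the task. From some time on, the inputs do not depend on the word. The word is then obtained by a fixed rule from the readings of the output units. Both properties hold if we push the $n$ letters and then pop $n-1$ times, with the gates declared late after the last push. With delay $d$ this takes at most $2dn$ steps, which is less than $T$ for large $n$. There are countably many values of $d$. $\square$

## 4. Drift and refresh

We first prove Theorem 3. The rest of the section is devoted to Theorem 4.

### 4.1. The cost of tolerance

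The argument is simpler than that of Section 3, because a perturbation applied at one step cannot be measured at another.

Let a network with $N$ units reverse words in time $T=T(n)$ under all $\varepsilon$-drifts. Let $\Lambda\ge2$ be a Lipschitz constant, in the maximum norm, of its transition map without drift. Fix a large constant $L_0$ and an integer $R\ge2$, and put $L_j=L_0R^j$. For each word of length $n$ we construct a drift that is zero before time $n$.

Consider a time $t\ge n$, and let $u_1,\dots,u_N$ be the clipped arguments of the units. Let $d_i$ be the distance from $u_i$ to $\{0,1,b,u_1,\dots,u_{i-1}\}$. There are only $N$ distances, so for some $j\in\{0,\dots,N\}$ none of them lies in $[2^{-L_{j+1}},2^{-L_j})$.

Put $h=2^{-L_j}$, and call $i$ a *root* if $d_i\ge h$. Define
$$\eta_t(x)=\sum_{i\text{ root}}\zeta_i\,\beta\big(2(x-u_i)/h\big),$$
where $\zeta_i\in[0,h^3)$ is chosen so that $\phi(u_i)+\zeta_i\in h^3\mathbb Z$. The bumps do not overlap, and they stay away from $0$, $1$ and $b$. Moreover $\|\eta_t\|_{C^2}=O(h)$, which is at most $\varepsilon$ if $L_0$ is large.

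Every argument is within $N2^{-L_{j+1}}$ of the argument of a root, or of $0$, $1$ or $b$. Hence $x(t+1)$ is within $O(2^{-L_{j+1}})$ of a bounded vector $y$ whose coordinates lie in $h^3\mathbb Z\cup\{\phi(b)\}$. The pair $(j,y)$ has a self-delimiting description of $O(L_j)$ bits.

Let $\ell=\lfloor L_{j+1}/(2\log\Lambda)\rfloor$, and apply no drift during the next $\ell-1$ steps. The trajectory started at $y$ stays within $O(2^{-L_{j+1}/2})<1/6$ of the true one. Thus $(j,y)$ determines the readings at the $\ell=\Omega(RL_j)$ times $t+1,\dots,t+\ell$.

Start this construction at $t=n$, repeat it at $t+\ell$, and continue until time $T$ is covered. All blocks except the last have total duration at most $T$. The concatenated descriptions therefore have length at most $C(T/R+R^N)$, where $C$ does not depend on $n$ or $R$. They determine the output, and hence the word. So
$$n-1\le C\,(T/R+R^N).$$
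Taking $R=\lfloor(n/2C)^{1/N}\rfloor$ gives $T=\Omega(n^{1+1/N})$. $\square$

### 4.2. Registers

A *register program* is a finite flow chart acting on real registers, which are initially 0. Each node takes one step. It assigns affine combinations of the registers to some of them, and holds the others. It may also print a bit or signal stop. The next node is chosen unconditionally, or from the current inputs $(E,V)$, or by comparing one register with a constant. The *size* of a program is the total number of nodes, registers and assignments.

An execution is *$\mu$-inexact* if each register that should receive a value $v$, whether assigned or held, receives a value within $\mu v^2$ of $v$. In particular, 0 is stored exactly. The execution is *safe* if always $|v|\le4$, and every compared register is at distance at least $1/16$ from its constant.

**Lemma 3.** *Let $\phi\in\mathcal U$, $b\in I$ and $\mu>0$. For every program of size $s$ there is a $\phi$-network with $O(s)$ units that, under any $1$-drift, follows a $\mu$-inexact execution step by step as long as this execution is safe.*

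**Proof.** Put $\kappa=\phi'(b)$ and $\phi_t=\phi+\eta_t$. For small $|y|$ we have
$$|\phi_t(b+y)-\phi_t(b)-\kappa y|\le Cy^2,$$
uniformly over the drifts. Choose $\delta>0$ so small that this holds for $|y|\le4\delta$ and that $C\delta\le\mu|\kappa|$. Let $Z$ be a large constant.

Each edge of the flow chart has a unit, whose state is 1 when the edge has just been followed and 0 otherwise. An extra entry edge is initially 1 and has argument 0. The indicator $p$ of a node is the sum of the units of its incoming edges. An outgoing edge has one of the arguments
$$p,\qquad p+l_1+l_2-2,\qquad \pm16(X-\theta)-Z(1-p).$$
Here $l_1\in\{E,1-E\}$ and $l_2\in\{V,1-V\}$, and $X$ is a register compared with $\theta$. In a safe execution these arguments are all at most 0 or at least 1, so the control is exact. The output units take sums of node indicators as arguments.

A reference unit $y_0$ has the constant argument $b$. For each register $X$ and each way $o$ of updating it, there is a unit $y_{X,o}$ with argument
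$$b+\delta v_o-Z(1-p_o).$$
Here $v_o$ is the intended value, and $p_o$ indicates that this update is selected. For an assignment, $p_o$ is a node indicator. For holding, it is 1 minus the sum of the indicators of the nodes that assign $X$. These units are initially 0.

Represent the register by
$$X=\Big(\sum_oy_{X,o}-y_0\Big)\Big/(\kappa\delta).$$
All the arguments above are then affine in the states and inputs. The registers stay bounded, so for large $Z$ every unselected unit outputs 0. The new content of $X$ is
$$\frac{\phi_t(b+\delta v)-\phi_t(b)}{\kappa\delta},$$
which is within $\mu v^2$ of $v$. $\square$

### 4.3. Refreshing the stacks

At a constant factor in time, we replace the Turing machine by a machine $\mathcal M$ with a fixed number of binary stacks. In one step, $\mathcal M$ inspects the tops of its stacks, pushes or pops at most one symbol on each, and may print or halt. The input is initially on the first stack, with its last letter on top. We describe the exact program first and consider errors afterwards.

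*Counters.* A register containing $2^{-\ell}$ represents the integer $\ell\ge0$. A *countdown* copies it to a scratch register, doubles that register until it exceeds $3/4$, and then clears it. This makes exactly $\ell$ doublings in $O(\ell+1)$ steps, and any fixed assignment can accompany each doubling.

A counter can thus be multiplied by a positive integer constant in time $O(\ell+1)$. Two counters can be compared, by simultaneous countdowns, in time proportional to the smaller one.

*Copies.* Encode a stack by $\pi(\text{empty})=0$ and $\pi(cs)=(2c+1+\pi(s))/4$, where $c$ is the top bit. The code is $0$, or lies in $[1/4,1/2)$, or lies in $[3/4,1)$. The top of the stack is therefore found by comparisons with $1/8$ and $5/8$.

A *copy of depth $\ell$* consists of a register $e=2^{-\ell}$ and, for each stack, a register $s$ equal to $e$ times its code. Pushing and popping $c$ are the linear assignments
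$$s\leftarrow(s+(2c+1)e)/4,\qquad s\leftarrow4s-(2c+1)e .$$

Let $\tau$ be one plus the number of input letters read and steps of $\mathcal M$ simulated so far. The program uses $k+1$ copies.

- Copy $k$, the *master*, has depth $3\tau$. Its registers are divided by 8 whenever $\tau$ increases.
- For $1\le j<k$, copy $j$ has depth $3B^j$, where $B$ is a power of 2 maintained by the program.
- Copy 0 has depth 0.

To *load* copy $j-1$, assign copy $j$ to it. Then run simultaneous countdowns from the depth of copy $j$ and from the intended depth of copy $j-1$. When the second countdown ends, continue the first, and double copy $j-1$ along with it. The time taken is proportional to the depth of copy $j$.

*The program.* The first node sets $e=1/8$ in the master and branches on the first input. Each following node pushes one letter on the master and branches on the next input. The word is thus read in real time. The program then sets $B=1$ and repeats the following *round* until $\mathcal M$ halts:

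> While $(2B)^k\le\tau$, double $B$. Then call $\mathrm{Run}(k)$.

The procedures are:

> $\mathrm{Run}(j)$, for $j\ge1$. Repeat $B$ times: load copy $j-1$, call $\mathrm{Run}(j-1)$, clear copy $j-1$.
>
> $\mathrm{Run}(0)$. Read the tops of the stacks from copy 0. Carry out one step of $\mathcal M$ on all of the copies $1,\dots,k$.

The program keeps permanent counters for $B$, $2B$, $3B^j$ $(1\le j<k)$ and $3(2B)^k$. Doubling $B$ multiplies each of them by a constant. The while test compares the last one with the register $e$ of the master. Each loop uses a counter that goes from $B$ to $2B$ and is then cleared.

The state of $\mathcal M$ is kept in the flow chart. Each procedure is called from one place, so no return addresses are needed. The size of the program is $O(k)$.

*Running time.* From here on, constants may depend on $k$. During $\mathrm{Run}(k)$ we have $B^k\le\tau<2(2B)^k$. Loading from copy $j$ therefore takes $O(B^j)$ steps, for every $j\ge1$. By induction, $\mathrm{Run}(j)$ simulates $B^j$ steps of $\mathcal M$ in time $O(B^{j+1})$.

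Each value of $B$ is used for at most $2^k$ rounds. Including the while loop, it is in force for $O(B^{k+1})$ steps. Summing over the powers of 2 gives total time $O(T(n)^{1+1/k})$.

We record two further consequences. Each value of $\tau$ lasts $O(\tau)$ steps. For $1\le j<k$, copy $j$ lives for $O(B^{j+1})$ steps, loading included, and its depth is at least $3B^j$ throughout.

*Errors.* We show that, for small $\mu$, every $\mu$-inexact execution is safe and takes the same branches as the exact one. Assume that this holds up to some step, with $|s|\le2e$ in all copies.

Counters, scratch registers and the registers $e$ are only initialized, copied, held and multiplied by constants. Each step multiplies such a value $v$ by an additional factor between $1-\mu v$ and $1+\mu v$.

Follow one such value backward through its history. The history has a bounded number of parts, and the sum of the values over each part is bounded as follows.

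- In the master, by $\sum_\tau O(\tau)8^{-\tau}$.
- In a permanent counter, by $\sum_BO(B^{k+1})2^{-B}$.
- In a loop counter, or in a copy $j$ with $1\le j<k$, by $O(B^{k+1})2^{-B}$.
- In a scratch register or in copy 0, by a geometric sum with bounded last term.

All these quantities are $O(1)$. Hence these registers have relative error $O(\mu)$, uniformly in time.

Now consider a ratio $s/e$. Each step adds an error $O(\mu e)$ to it. A later push divides this error by 4, a later pop multiplies it by 4, and loading preserves it.

An error made in the master at count $\tau$ is multiplied by at most $4^\tau$, because the stacks then have height at most $\tau$. An error made in copy $j$, for $1\le j<k$, is multiplied by at most $4^{B^j}$, because this copy and all those loaded from it are cleared after $B^j$ simulated steps. Copy 0 is never popped. The total error in any ratio is therefore at most
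$$O(\mu)\Big(\sum_{\tau\ge1}\tau\,8^{-\tau}4^{\tau}+\sum_{j=1}^{k-1}B^{j+1}8^{-B^j}4^{B^j}+1\Big)=O(\mu),$$
again uniformly in time.

In the exact execution, all values lie in $[0,1]$, and every comparison has margin at least $1/8$. For small enough $\mu$, the next step is therefore safe, takes the same branch, and preserves $|s|\le2e$. This completes the induction. Applying Lemma 3 with this $\mu$ proves Theorem 4. $\square$

## 5. Final remarks

For a fixed typical sigmoid in $\mathcal U$, our bounds leave the time of reversal between $n\log n$ and $n^{1+\varepsilon}$. We do not know whether Theorem 1 can be raised to $n^{1+c}$, with $c>0$ depending on the network, as in Theorem 3. A proof would have to handle networks that measure the perturbation by replaying part of their computation.

Theorems 1 and 2 say nothing about $\tanh$ itself, or about any other particular analytic function, since the proof needs independent randomness at every scale. Can a $\tanh$-network implement a binary stack with bounded delay?

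Finally, our argument needs many output bits. We leave it open whether some language decidable in linear time requires superlinear time for a typical sigmoid when only one final answer is read.

## References

[1] S.A. Cook and S.O. Aanderaa, On the minimum computation time of functions, *Trans. Amer. Math. Soc.* **142** (1969) 291–314.

[2] R. Gennaro and L. Trevisan, Lower bounds on the efficiency of generic cryptographic constructions, in: *Proc. 41st IEEE Symp. on Foundations of Computer Science* (2000) 305–313.

[3] B.R. Hunt, T. Sauer and J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* **27** (1992) 217–238.

[4] J. Kilian and H.T. Siegelmann, The dynamic universality of sigmoidal neural networks, *Inform. and Comput.* **128** (1996) 48–56.

[5] P. Koiran, A family of universal recurrent networks, *Theoret. Comput. Sci.* **168** (1996) 473–480.

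[6] S.A. Korsky and R.C. Berwick, On the computational power of RNNs, arXiv:1906.06349, 2019.

[7] W. Maass and P. Orponen, On the effect of analog noise in discrete-time analog computations, *Neural Comput.* **10** (1998) 1071–1095.

[8] C. Moore, Dynamical recognizers: real-time language recognition by analog computers, *Theoret. Comput. Sci.* **201** (1998) 99–136.

[9] R. Paturi, P. Pudlák and F. Zane, Satisfiability coding lemma, in: *Proc. 38th IEEE Symp. on Foundations of Computer Science* (1997) 566–574.

[10] M. Schmitt, Computing time lower bounds for recurrent sigmoidal neural networks, in: *Advances in Neural Information Processing Systems* **14** (2001).

[11] H.T. Siegelmann and E.D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* **50** (1995) 132–150.
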